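\documentclass[12pt,draftclsnofoot,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Regret of Covert Bandits:\\ From the Minimax Rate to the Logarithmic Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an agent who collects rewards from a Gaussian bandit with unknown means during $n$ time slots, while an adversary watches its actions through a known noisy channel. The adversary's observations must stay within a fixed relative entropy of those produced by an idle agent. An agent who knows the means earns a reward of order $\sqrt n$. We determine how much of it is lost to learning, with converses that cover all adaptive policies. For a Gaussian adversary and at least three arms, the minimax regret is $\Theta(n^{1/10}(\log n)^{4/5})$ if the arms all look different to the adversary, and $\Theta(n^{1/4})$ otherwise. For general channels, the same dichotomy between the exponents $1/10$ and $1/4$ is decided by the rank of a Gram matrix. In the full-rank case we also find the exact coefficient of $\log n$ in the regret on every fixed instance. It can be half of the Lai--Robbins value for $\sqrt n$ pulls. Both results come from the fact that relative entropy is quadratic in the bias of the agent's allocation but quartic in its random fluctuation. Policies certified by the usual slot-by-slot bound on relative entropy cannot use this fact, and have minimax regret $\Omega(n^{1/6})$.
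\end{abstract}

\section{Introduction}

The theory of stochastic bandits is organized around two objectives. One is to identify the best arm. The other is to earn as much as possible while learning, and is measured by the \emph{regret} with respect to an agent who knows the reward distributions. With $N$ pulls and a fixed number of arms, the minimax regret has order $\sqrt N$~\cite{AB09,LS20}. On a fixed Gaussian instance with unit variances and gaps $\Delta_x$, the optimal regret is asymptotic to $\sum_{x:\Delta_x>0}2\Delta_x^{-1}\log N$~\cite{LR85}. For structured problems this constant is replaced by the value of a semi-infinite linear program~\cite{GL97,LS17}.

An agent is \emph{covert} if an adversary cannot reliably tell whether it acts at all. In communication, covertness limits the number of non-idle symbols in $n$ slots to the order of $\sqrt n$~\cite{BGT13,Bloch16,WWZ16}. Tahmasbi and Bloch~\cite{TB20} brought the constraint to active hypothesis testing. Chang and Bloch~\cite{CB23}, whose bandit model is our starting point, brought it to sequential testing and best-arm identification. They obtained error exponents on the scale $\sqrt n$, with matching converses for restricted classes of policies. Later work treats change detection~\cite{LB26} and exploration disguised as Thompson sampling~\cite{V25}. The closest work on rewards is that of Santi, Chen and G\"und\"uz~\cite{SCG}, who show that the covert gain in a \emph{known} Markov decision process has order $\sqrt n$. To our knowledge, the optimal regret of a covert agent who has to learn has not been determined.

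One might expect to find it by substituting $N=\sqrt n$ in the classical results. This fails for two reasons. First, the covertness constraint is curved, so the best allocation generally mixes several arms and small errors have a quadratic cost. Bandits with convex constraints or objectives have been studied before~\cite{AD14,BP17}, and curvature is known to speed up learning~\cite{BP17}. The second reason is particular to covertness. The constraint concerns the \emph{law} of the adversary's observations, and he sees neither the rewards nor the agent's coins. A systematic error $\epsilon$ in the allocation costs relative entropy $\epsilon^2$, but a centered random error of the same size costs only $\epsilon^4$. The agent can therefore stop learning early on most runs, provided that she overcorrects on the remaining ones.

Our main contributions are the following.
\begin{itemize}
\item We show that the minimax regret exponent is $1/10$ or $1/4$, according to whether the arms perturb the adversary's distribution in linearly independent directions. In the Gaussian model of~\cite{CB23} with at least three arms, our bounds match up to a constant factor.
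\item In the linearly independent case, we characterize the optimal logarithmic regret on every instance. The answer is a Graves--Lai program with two different information thresholds.
\item We prove that the usual method of certifying covertness is polynomially suboptimal for learning. This method conditions on the agent's past and sums the relative entropies of single slots, as in the achievability proofs of~\cite{CB23} and the expected covertness budget of~\cite{LB26}.
\end{itemize}

Several known devices enter the proofs. We use debiasing by random truncation~\cite{McLeish,RG15}, whose nonnegativity difficulty is studied in~\cite{JT15}, and the second-moment method for mixtures~\cite{IS03}. We also use the jackknife~\cite{Q56}, pulse-position signaling~\cite{BG17}, and the estimate, verify and fall back structure of~\cite{LS17}.

Section~\ref{sec:not} fixes notation, Section~\ref{sec:model} describes the problem, and Section~\ref{sec:main} states the results with an example. Section~\ref{sec:tools} collects the tools, which are proved in the appendices. The four theorems are proved in Sections~\ref{sec:p1}--\ref{sec:p4}.

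\section{Notation}\label{sec:not}

Let $[K]=\{1,\dots,K\}$. In $\R^K$, $|\cdot|$ is the Euclidean norm, $|\cdot|_\infty$ is the maximum norm, $e_x$ is a coordinate vector, $\one_S$ is the indicator vector of $S$, and $\one=\one_{[K]}$. Inequalities, maxima and positive parts of vectors are taken coordinatewise. We write $\D$, $\mathbb V$ and $\chi_2$ for relative entropy, total variation distance and chi-square divergence. Logarithms are natural, and $L\triangleq\log n$.

All statements are for sufficiently large $n$. The positive constants $c,C$, and those implied by Landau symbols, may change from line to line. They depend only on the adversary's channel, the covertness level $\eta$, and either the class $\cE_A$ defined below or the fixed instances under discussion.

\section{Problem Formulation}\label{sec:model}

\subsection{General Model Description}

There are $K\ge2$ arms and a null action $0$. In slot $t\le n$, Alice chooses $X_t\in\{0\}\cup[K]$ using her past actions, her past rewards and private randomness. She receives $Y_t\sim\mathcal N(\mu_{X_t},1)$, where $\mu_0=0$. The adversary Willie receives an independent sample $Z_t\sim q_{X_t}$, which Alice does not see. Alice knows $n$ and $q_0,\dots,q_K$, but not
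\[
\mu\in\cE\triangleq\{\mu\in\R^K:\max_x\mu_x>0\}.
\]
Willie may know both $\mu$ and Alice's policy. We make two assumptions.
\begin{enumerate}
\item[(A1)] For $x\in[K]$, $q_x\ll q_0$ and $h_x\triangleq dq_x/dq_0-1$ belongs to $L^3(q_0)$.
\item[(A2)] No mixture of $q_1,\dots,q_K$ equals $q_0$.
\end{enumerate}
Assumption (A2) is the condition for the square-root law used in~\cite{CB23}. The \emph{Gram matrix} of Willie's channel is
\[
M_{xy}\triangleq\int h_xh_y\,dq_0,\qquad x,y\in[K].
\]
The \emph{Gaussian adversary} has $q_0=\mathcal N(0,1)$ and $q_x=\mathcal N(b_x,1)$ with $b_x\ne0$. It satisfies both assumptions, and $M_{xy}=e^{b_xb_y}-1$.

Let $T=(T_1,\dots,T_K)$ count the pulls of the arms. Let $p_t\in\R_+^K$ list the probabilities of pulling each arm in slot $t$, given Alice's past. We say that she \emph{plays the rate} $W$ if $p_t=W/\sqrt n$. We write $q[p]$ for the law with density $1+\ip ph$ with respect to $q_0$. This is Willie's output law when the pull probabilities are $p$.

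\begin{definition}[Covertness]
Fix $\eta>0$. A policy is \emph{covert at $\mu$} if, under $\mu$, $\D(P_{Z^n}\Vert q_0^{\otimes n})\le\eta$. It is \emph{stepwise covert at $\mu$} if $\sum_{t\le n}\E\,\D(q[p_t]\Vert q_0)\le\eta$.
\end{definition}

By the chain rule and convexity, a stepwise covert policy is covert. Now define
\[
\cW\triangleq\{w\ge0:w^\top Mw\le2\eta\},\qquad v(\mu)\triangleq\max_{w\in\cW}\ip\mu w .
\]
The set $\cW$ is compact by (A2). Let $\cW^=$ be its subset on which $w^\top Mw=2\eta$. The \emph{regret} of a policy $\pi$ is
\[
R_n(\pi,\mu)\triangleq v(\mu)\sqrt n-\E\sum_{t\le n}Y_t=v(\mu)\sqrt n-\ip\mu{\E T}.
\]

\begin{remark}
Lemma~\ref{lem:budget}(c) and~\eqref{eq:conv} below show that the best covert policy for a known $\mu$ earns $v(\mu)\sqrt n+O(1)$. Thus $R_n$ is the price of not knowing $\mu$, up to $O(1)$. We require the bound $\eta$ exactly, because an $o(1)$ excess could buy more reward than the entire regret.
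\end{remark}

For $\mu\in\cE$, a maximizer $w=w(\mu)$ lies in $\cW^=$. With $\lambda=v(\mu)/(2\eta)$, the Karush--Kuhn--Tucker conditions read
\begin{equation}\label{eq:kkt}
\Delta\triangleq\lambda Mw-\mu\ge0,\qquad \ip\Delta w=0 .
\end{equation}
We call $\Delta_x$ the \emph{gap} of arm $x$. If $M$ is invertible, every $\mu\in\R^K$ has a unique representation
\begin{equation}\label{eq:lcp}
\mu=Mu-\Delta,\qquad u\ge0,\quad\Delta\ge0,\quad\ip u\Delta=0,
\end{equation}
in which $u=u(\mu)$ minimizes $\frac12u^\top Mu-\ip\mu u$ over $u\ge0$. On $\cE$, $\Delta(\mu)$ is the gap vector and $w(\mu)=\sqrt{2\eta}\,u/\sqrt{u^\top Mu}$. Outside $\cE$ we have $u=0$, and we let $w(\mu)$ be a fixed point of $\cW^=$.

\subsection{Minimax Regret (P1)}

For $A\ge1$, let $\cE_A\triangleq\{\mu:|\mu|_\infty\le A,\ \max_x\mu_x\ge1/A\}$. The objective of (P1) is
\[
R_n^*(A)\triangleq\inf_\pi\sup_{\mu\in\cE_A}R_n(\pi,\mu),
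\]
where the infimum is over the policies that are covert at every $\mu\in\cE_A$.

\subsection{Instance-Dependent Regret (P2)}

\begin{definition}[Consistency]
A sequence of policies $(\pi_n)$ is \emph{consistent} if, for every $\mu\in\cE$, $\pi_n$ is covert at $\mu$ for all large $n$ and $R_n(\pi_n,\mu)\le n^{o(1)}$.
\end{definition}

The objective of (P2) is the smallest limit of $R_n(\pi_n,\mu)/\log n$ among consistent sequences. As with the limiting constraint of~\cite{CB23}, the meaning of ``large $n$'' in (P2) may depend on $\mu$.

\section{Main Results}\label{sec:main}

\subsection{Main Results for the Minimax Regret}

\begin{theorem}\label{thm:1}
For every $A\ge1$, $R_n^*(A)\le Cn^{1/4}$. If $M$ is invertible, then
\[
R_n^*(A)\le Cn^{1/10}(\log n)^{4/5}.
\]
\end{theorem}

\begin{theorem}\label{thm:2}
Let $A$ be large enough, depending only on $M$ and $\eta$.
\begin{enumerate}
\item[(a)] If $M$ is invertible, then $R_n^*(A)\ge cn^{1/10}$. Moreover, every policy that is stepwise covert on $\cE_A$ has regret at least $cn^{1/6}$ at some $\mu\in\cE_A$.
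\item[(b)] If $M$ is invertible and there are distinct arms $a,x,y$ with
\begin{equation}\label{eq:subst}
M_{aa}M_{xy}>M_{ax}M_{ay},
\end{equation}
then $R_n^*(A)\ge cn^{1/10}(\log n)^{4/5}$.
\item[(c)] If $M$ is singular, then $R_n^*(A)\ge cn^{1/4}$.
\end{enumerate}
\end{theorem}

Condition~\eqref{eq:subst} says that $h_x$ and $h_y$ remain positively correlated after $h_a$ is projected out. The two arms then compete for the same part of the covertness budget.

\begin{corollary}
For the Gaussian adversary with $K\ge3$ and $A$ large enough,
\[
R_n^*(A)=\begin{cases}\Theta\big(n^{1/10}(\log n)^{4/5}\big)&\text{if $b_1,\dots,b_K$ are distinct,}\\ \Theta(n^{1/4})&\text{otherwise.}\end{cases}
\]
\end{corollary}

\begin{proof}
Distinct exponentials are linearly independent, so $M$ is invertible exactly when the $b_x$ are distinct. In that case let $a$ minimize $|b_a|$, and let $x,y$ be two other arms. Then $M_{aa}M_{xy}-M_{ax}M_{ay}=\det(e^{s_it_j})$, where $s=(0,b_a,b_x)$ and $t=(0,b_a,b_y)$. The kernel $e^{st}$ is strictly totally positive~\cite{Karlin}, so this determinant has the sign of $\prod_{i<j}(s_j-s_i)(t_j-t_i)$. That product equals $b_a^2\,b_x(b_x-b_a)\,b_y(b_y-b_a)$, which is positive. Hence~\eqref{eq:subst} holds.
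\end{proof}

The rate arises from a balance of two costs. Resolving a gap $\epsilon$ with high confidence costs regret $L/\epsilon$. Leaving it unresolved on most runs makes the allocation fluctuate by $\epsilon$, which costs $\sqrt n\,\epsilon^4$. When $M$ is invertible and~\eqref{eq:subst} fails, as it does for $K=2$, our results give the exponent but leave the factor $(\log n)^{4/5}$ undetermined.

\subsection{Main Results for the Instance-Dependent Regret}

Let $M$ be invertible. Put $S(\mu)\triangleq\{x:u_x(\mu)>0\}$ and $I(\mu)\triangleq\{x:\Delta_x(\mu)>0\}$. The \emph{evicting alternatives} to $\mu$ are
\[
\cE_{\rm ev}(\mu)\triangleq\{\mu':\ \mu'_x=\mu_x\text{ for all }x\notin I(\mu),\ \ I(\mu')\cap S(\mu)\ne\emptyset\}.
\]
They change only arms with a positive gap, and they give a positive gap to some arm that was in use. Let $c^*(\mu)$ be the minimum of $\sum_{x\in I(\mu)}\alpha_x\Delta_x(\mu)$ subject to
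\begin{align}
\alpha_x\Delta_x(\mu)^2&\ge\tfrac12&&\text{for all }x\in I(\mu),\label{eq:c1}\\
\textstyle\sum_{x\in I(\mu)}\alpha_x(\mu'_x-\mu_x)^2&\ge1&&\text{for all }\mu'\in\cE_{\rm ev}(\mu).\label{eq:c2}
\end{align}
By Lemma~\ref{lem:geo}(b), every evicting alternative has $\mu'_x>\mu_x+\Delta_x$ for some $x\in I(\mu)$. So $\alpha_x=\Delta_x^{-2}$ is feasible, and
\[
\frac12\sum_{x\in I(\mu)}\frac1{\Delta_x}\le c^*(\mu)\le\sum_{x\in I(\mu)}\frac1{\Delta_x}.
\]
The right side is the coefficient of $\log n$ in the Lai--Robbins formula with $N=\sqrt n$. The left side is attained, for instance, whenever $M$ is diagonal, since $\cE_{\rm ev}(\mu)$ is then empty.

\begin{theorem}\label{thm:3}
If $M$ is invertible, there is a consistent sequence of policies such that, for every $\mu\in\cE$,
\[
\limsup_{n\to\infty}\frac{R_n(\pi_n,\mu)}{\log n}\le c^*(\mu).
\]
\end{theorem}

\begin{theorem}\label{thm:4}
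If $M$ is invertible, every consistent sequence satisfies, for every $\mu\in\cE$,
\[
\liminf_{n\to\infty}\frac{R_n(\pi_n,\mu)}{\log n}\ge c^*(\mu).
\]
If the sequence is also eventually stepwise covert at every instance, then $c^*(\mu)$ can be replaced by $\sum_{x\in I(\mu)}1/\Delta_x$.
\end{theorem}

As an illustration, take the two-armed Gaussian example of~\cite{CB23}, with $b=(1,0.5)$ and $\mu=(1,0.5)$. An informed agent uses only arm 2, although its mean is smaller. Arm 1 comes into use when $\mu_1$ exceeds $(e^{1/4}+1)/2\approx1.142$, and it evicts arm 2 when $\mu_1$ exceeds $(e^{1/2}+1)/2\approx1.324$. Table~\ref{tab} shows that either constraint can determine $c^*$.

\begin{table}[ht]
\centering
\caption{Regret constants for $b=(1,0.5)$ and $\mu_2=0.5$}\label{tab}
\begin{tabular}{|c|c|c|c|c|}\hline
$\mu_1$&$\Delta_1$&binding constraint&$c^*(\mu)$&stepwise lower bound\\\hline
1&0.142&\eqref{eq:c1}&3.52&7.04\\\hline
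0.5&0.642&\eqref{eq:c2}&0.94&1.56\\\hline
\end{tabular}
\end{table}

\section{Mathematical Tools}\label{sec:tools}

Let $\PP_\mu$ be the law of Alice's actions and rewards under $\mu$. The first lemma combines the divergence decomposition~\cite[Lemma 15.1]{LS20} with data processing.

\begin{lemma}[Change of measure]\label{lem:com}
For every policy and every event $\cF$,
\[
\frac12\sum_x\E_\mu[T_x](\mu_x-\mu_x')^2=\D(\PP_\mu\Vert\PP_{\mu'})\ge\PP_\mu(\cF)\log\frac1{\PP_{\mu'}(\cF)}-\log2 .
\]
\end{lemma}

\begin{lemma}[Geometry]\label{lem:geo}
Let $M$ be invertible.
\begin{enumerate}
\item[(a)] The maps $u$ and $\Delta$ are Lipschitz on $\R^K$. For $\mu\in\cE$ and $\mu'\in\R^K$, $|w(\mu')-w(\mu)|\le C|\mu'-\mu|/|u(\mu)|$.
\item[(b)] Suppose that each $x$ with $\mu'_x\neq\mu_x$ satisfies $u_x(\mu)=0$ and $\mu'_x\le\mu_x+\Delta_x(\mu)$. Then $u(\mu')=u(\mu)$ and $\Delta(\mu')=\Delta(\mu)+\mu-\mu'$.
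\item[(c)] If $w,\hat w\in\cW^=$ and $\ip{M\hat w}g=2\eta$, then $|\ip{Mw}{g-w}|\le C(|\hat w-w|^2+|g-w|^2)$.
\end{enumerate}
\end{lemma}

For a policy, an instance and $w\in\cW^=$, define
\[
D_w\triangleq\sqrt n\,\D\big(P_{Z^n}\Vert q[w/\sqrt n]^{\otimes n}\big),\qquad B_w\triangleq\ip{Mw}{\sqrt n\,w-\E T}.
\]
The first quantity measures how well Willie can tell Alice from an agent who always plays $w$. The second is the linearized budget that Alice leaves unspent.

\begin{lemma}[Budget identity]\label{lem:budget}\leavevmode
\begin{enumerate}
\item[(a)] A covert policy has $\E|T|^2\le Cn$.
\item[(b)] If $\E|T|=O(\sqrt n)$, then, uniformly in $w\in\cW^=$,
\begin{equation}\label{eq:budget}
\sqrt n\,\big(\eta-\D(P_{Z^n}\Vert q_0^{\otimes n})\big)=B_w-D_w+O(1).
\end{equation}
The same holds if both divergences of the form $\D(P_{Z^n}\Vert q^{\otimes n})$ are replaced by $\sum_t\E\,\D(q[p_t]\Vert q)$.
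\item[(c)] There is a constant $C_0$ such that every policy whose rates all lie in $(1-C_0/\sqrt n)\cW$ is stepwise covert.
\end{enumerate}
\end{lemma}

For $w=w(\mu)$, the conditions~\eqref{eq:kkt} give the exact identity
\begin{equation}\label{eq:regret}
R_n=\lambda B_w+\ip\Delta{\E T}.
\end{equation}
Together with~\eqref{eq:budget}, it shows that every policy that is covert at $\mu$ satisfies
\begin{equation}\label{eq:conv}
\lambda D_w+\ip\Delta{\E T}\le R_n+C .
\end{equation}
The next two lemmas bound $D_w$ from below and from above by the \emph{square} of a mean squared fluctuation.

\begin{lemma}[Concentration of the pull counts]\label{lem:count}
Let $M$ be invertible and let the policy be covert at $\mu$. Put $\xi=T/\sqrt n-w(\mu)$ and $\bar R=\max\{R_n,1\}$. Then, for each arm $x$,
\[
\E\min\{\xi_x^2,1\}\le C(\bar R/\sqrt n)^{1/2}.
\]
If the policy is stepwise covert at $\mu$, the right side can be replaced by $C\bar R/\sqrt n$.
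\end{lemma}

We describe our policies by means of reward tables. Each arm has several independent tables of i.i.d.\ rewards. Each pull is assigned to a table before its reward is seen, and returns the first unread entry. Pulls that are not needed for estimation go to a table that is ignored. Let $\omega$ consist of all tables and auxiliary coins.

A \emph{scheme} specifies the rate $W_t$ as a function of $\omega$ and $X^{t-1}$, and draws $X_t$ with fresh randomness. The associated policy follows the scheme until the scheme needs an entry that has not been read, and idles from then on. We call this event a \emph{shortage}.

\begin{lemma}[Cost of bias and fluctuation]\label{lem:second}
Let $w\in\cW^=$. Consider a scheme on $n'\le n$ slots whose shortage probability is at most $n^{-3}$. Suppose that $|W_t-w|\le\psi(\omega)\le C$ for $t\le m$. Suppose also that, for $t>m$, $W_t$ is a function of $\omega$ alone and $|W_t-w|^2\le\Gamma$. Put
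\[
\beta=\frac1n\sum_{t>m}|\E W_t-w|^2,\qquad\gamma=\frac1n\sum_{t>m}\E|W_t-w|^2 .
\]
Then Willie's output law $P$ under the associated policy satisfies
\[
\D\big(P\Vert q[w/\sqrt n]^{\otimes n'}\big)\le C\Big(\beta+e^{C\Gamma}\gamma^2+\frac mn\big(\E\psi^2+e^{C\Gamma}\gamma\big)+n^{-2}\Big).
\]
The expected pull counts of the scheme and of the policy differ by $O(n^{-2})$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:1}}\label{sec:p1}

We first treat invertible $M$.

\subsection{Construction of the Policy}

On $\cE_A$ we have $|u(\mu)|\ge c$, because $Mu\ge\mu$. By Lemma~\ref{lem:geo}(a), there is $\Lambda\ge1$ such that
\begin{equation}\label{eq:lip}
\max\{|w(\mu')-w(\mu^\circ)|_\infty,\ |\Delta(\mu')-\Delta(\mu^\circ)|_\infty\}\le\Lambda|\mu'-\mu^\circ|_\infty
\end{equation}
for all $\mu'$, whenever $u(\mu^\circ)\in u(\cE_A)$. Fix a small constant $\epsilon_0\in(0,1)$ and set
\begin{gather*}
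\epsilon_*=(L/\sqrt n)^{1/5},\qquad H=L/\epsilon_*=\sqrt n\,\epsilon_*^4=n^{1/10}L^{4/5},\\
\epsilon_j=2^{-j}\epsilon_0,\qquad \rho_j=\min\{1,(\epsilon_j/\epsilon_*)^{3/2}\},\\
k_j=\lceil20\Lambda^2L/\epsilon_j^2\rceil,\qquad n_j=\lceil4\sqrt n\,k_j\rho_j/\epsilon_j\rceil .
\end{gather*}
Phase $j\ge0$ lasts $n_j$ slots, and the last phase is cut off at time $n$. Summing separately the geometric series over $\epsilon_j\ge\epsilon_*$ and over $\epsilon_j<\epsilon_*$, we get
\begin{equation}\label{eq:sum}
\sum_j\frac{n_j}{\sqrt n}\,\epsilon_j^2\le CL\sum_j\frac{\rho_j}{\epsilon_j}\le CH .
\end{equation}
If a phase with $\rho_j<1$ begins before time $n$, then $n_j\le Cn_{j-1}\le Cn$, which gives $\epsilon_j\ge c\epsilon_*^{7/3}$. Since $\epsilon_j/\rho_j=\epsilon_*^{3/2}\epsilon_j^{-1/2}$ for such a phase, the phases that occur satisfy
\begin{equation}\label{eq:small}
\sum_{j:\rho_j<1}\epsilon_j/\rho_j\le C\epsilon_*^{1/3},\qquad\max_j\,\epsilon_j/\rho_j\le\epsilon_0 .
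\end{equation}

\paragraph{Estimates}
Batch $j$ is a table of $k_j$ rewards for each arm. Start with $\cA_0=[K]$. For $x\in\cA_j$, let $\hat\mu_{j,x}$ be the mean of arm $x$ in batch $j$. For other arms, let $\hat\mu_{j,x}=\hat\mu_{j-1,x}$. Define
\[
\hat w_j=w(\hat\mu_j),\qquad \underline w_j=\max_{i\le j}(\hat w_i-\epsilon_i\one)_+,\qquad\cA_{j+1}=\{x\in\cA_j:\Delta_x(\hat\mu_j)\le2\epsilon_j\}.
\]
Let the \emph{anchor} $a$ be an arm that maximizes $\hat w_{0,x}(M\hat w_0)_x$. For $j\ge1$, set
\[
d_j=\epsilon_j\one_{\cA_j}+s_je_a,\qquad g_j=\underline w_{j-1}+d_j,
\]
where $s_j\in\R$ solves $\ip{M\hat w_{j-1}}{g_j}=2\eta$. If $(M\hat w_{j-1})_a=0$, take $s_j=0$.

\paragraph{Random end of learning}
Alice draws an integer $J$, independent of the tables, with $\PP(J\ge j)=\rho_j$. During phase $j$ she collects batch $j$ on the arms of $\cA_j$ if and only if $J\ge j$. Let $V_0=g_0=\epsilon_0\one$, and for $j\ge1$ let
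\begin{equation}\label{eq:V}
V_j=\underline w_0+\sum_{i=1}^{j-1}\frac{\one\{J\ge i\}}{\rho_i}(\underline w_i-\underline w_{i-1})+\frac{\one\{J\ge j\}}{\rho_j}\,d_j .
\end{equation}
This vector uses only the batches $i\le\min\{J,j-1\}$, but its average over $J$ is $g_j$.

\paragraph{Control policy}
Let $C_1=1+\max_{w\in\cW}|w|$. In phase $j$, Alice clips coordinate $x$ of $V_j$ to the interval
\[
\big[\one\{J\ge j,\ x\in\cA_j\}\,\epsilon_j/\rho_j,\ C_1\big].
\]
She plays $1-\sigma$ times the result, where $\sigma=C_2H/\sqrt n$ and the constant $C_2$ is chosen last.

When batch $j$ is being collected in a complete phase, the number of pulls of each arm of $\cA_j$ is, given $\omega$, binomial with mean at least $2k_j$. It falls below $k_j$ with probability at most $e^{-k_j/4}\le n^{-5}$. So the shortage probability is at most $n^{-3}$.

\subsection{Analysis of the Policy}

Fix $\mu\in\cE_A$, and write $w=w(\mu)$ and $\Delta=\Delta(\mu)$. Let $\cG$ be the event that, for every phase $j$ that occurs, all means of batch $j$ are within $\epsilon_j/\Lambda$ of their expectations. Then $\PP(\cG^c)\le n^{-3}$, and $\cG$ is independent of $J$. Rates are bounded, so $\cG^c$ contributes negligibly to all expectations below. We work on $\cG$.

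\paragraph{Accuracy}
We claim that $|\hat w_j-w|_\infty\le\epsilon_j$, and that $|\Delta_x(\hat\mu_j)-\Delta_x|\le\epsilon_j$ for $x\in\cA_j$. Assume this for all earlier phases. An arm $x\notin\cA_j$ was removed after some phase $i<j$, so
\[
\Delta_x>\epsilon_i\ge\hat\mu_{j,x}-\mu_x .
\]
Let $\mu^\circ$ equal $\mu$ on $\cA_j$ and $\hat\mu_j$ elsewhere. By Lemma~\ref{lem:geo}(b), $u(\mu^\circ)=u(\mu)$, and the gaps on $\cA_j$ are unchanged. The claim now follows from~\eqref{eq:lip}. Consequently,
\begin{equation}\label{eq:acc}
0\le w-\underline w_j\le2\epsilon_j\one,\qquad0\le\underline w_j-\underline w_{j-1}\le4\epsilon_j\one,\qquad\Delta_x\le6\epsilon_j\ \ (x\in\cA_j),
\end{equation}
where the last two bounds are for $j\ge1$.

\paragraph{Absence of clipping}
The constants in this paragraph do not depend on $\epsilon_0$. We have $\hat w_{0,a}(M\hat w_0)_a\ge2\eta/K$, and both factors are bounded. If $\epsilon_0$ is small, it follows that $\underline w_{0,a}\ge c$ and $(M\hat w_j)_a\ge c$ for all $j$. Since $\ip{M\hat w_{j-1}}{g_j-\hat w_{j-1}}=0$, this gives $|s_j|\le C\epsilon_j$.

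The only term of~\eqref{eq:V} that can be negative is $s_je_a/\rho_j$, and its size is at most $C\epsilon_0$. Hence $V_{j,a}\ge c-C\epsilon_0\ge\epsilon_0$. The other coordinates respect their lower limits because of the term $\epsilon_j\one_{\cA_j}$. For the upper limit, the terms with $\rho_i=1$ telescope, and \eqref{eq:small} and~\eqref{eq:acc} give
\[
V_j\le w+C(\epsilon_*^{1/3}+\epsilon_0)\one\le C_1\one .
\]
Thus no clipping occurs on $\cG$. From now on $\epsilon_0$ is fixed.

\paragraph{Bias and fluctuation}
The vector $\underline w_{j-1}+s_je_a$ is supported where $w>0$, and the gaps vanish there. By~\eqref{eq:acc} and Lemma~\ref{lem:geo}(c),
\begin{equation}\label{eq:g}
|g_j-w|\le C\epsilon_j,\qquad\ip\Delta{g_j}\le C\epsilon_j^2,\qquad|\ip{Mw}{g_j-w}|\le C\epsilon_j^2 .
\end{equation}
These bounds also hold for $j=0$, since $\epsilon_0$ is a constant. The variable $\one\{J\ge i\}/\rho_i$ has variance at most $1/\rho_i$, and it is constant if $\rho_i=1$. Minkowski's inequality gives
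\begin{equation}\label{eq:var}
\big(\E_J|V_j-g_j|^2\big)^{1/2}\le C\sum_{i:\rho_i<1}\frac{\epsilon_i}{\sqrt{\rho_i}}=C\sum_{i:\epsilon_i<\epsilon_*}\epsilon_*^{3/4}\epsilon_i^{1/4}\le C\epsilon_* .
\end{equation}

\paragraph{Relative entropy and regret}
Apply Lemma~\ref{lem:second} with $m=0$ and $\Gamma=O(1)$. By~\eqref{eq:sum}, \eqref{eq:g} and~\eqref{eq:var},
\[
\beta\le C(H/\sqrt n+\sigma^2),\qquad\gamma\le C(\epsilon_*^2+\sigma^2).
\]
Since $\sigma^2=o(H/\sqrt n)$ and $\sqrt n\,\epsilon_*^4=H$, we get $D_w\le CH$. Summing~\eqref{eq:g} over the phases gives
\[
B_w=2\eta\sigma\sqrt n+O(H)=2\eta C_2H+O(H),\qquad\ip\Delta{\E T}\le CH .
\]
None of these constants depends on $C_2$. If $C_2$ is large, the right side of~\eqref{eq:budget} is positive, so the policy is covert at every $\mu\in\cE_A$. By~\eqref{eq:regret}, its regret is $O(H)$.

\subsection{The Bound for Arbitrary $M$}

We use the MOSS index~\cite{AB09}. Let $\bar\mu_{x,k}$ be the mean of the first $k$ rewards of arm $x$. Set $U_{x,0}=A$, and let $U_{x,k}$ be $\bar\mu_{x,k}+\sqrt{(4/k)\log^+(\sqrt n/k)}$ clipped to $[-A,A]$. By~\cite[Lemma 9.3]{LS20},
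\[
\PP(\exists k:\ U_{x,k}\le\mu_x-r)\le15/(r^2\sqrt n)\qquad(r>0).
\]
So $G=\sup_{x,k}(\mu_x-U_{x,k})_+$ satisfies $\E G\le Cn^{-1/4}$.

Let $U(t)$ be the vector of current indices, and let $W_t$ maximize $\ip{U(t)}\cdot$ over $\cW$. Alice plays $(1-C_0/\sqrt n)W_t$, which is covert by Lemma~\ref{lem:budget}(c). We have $v(\mu)-\ip\mu{W_t}\le CG+\ip{(U(t)-\mu)_+}{W_t}$. Summing over $t$ yields
\[
R_n\le C+C\sqrt n\,\E G+2\sum_x\E\sum_{k<T_x}(U_{x,k}-\mu_x)_+ .
\]
Rates are bounded, so $T_x\le C\sqrt n$ except with probability $e^{-c\sqrt n}$. The last sum is therefore at most
\[
C+C\sum_{1\le k\le C\sqrt n}\sqrt{\frac{1+\log^+(\sqrt n/k)}{k}}\le Cn^{1/4}.
\]
This completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:2}}\label{sec:p2}

Fix a policy that is covert on $\cE_A$, and let $R$ be the larger of $1$ and its worst regret on $\cE_A$. All instances below belong to $\cE_A$ when $A$ is large and $\epsilon$ is small.

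In parts (a) and (b) we specify instances through the pair $(u,\Delta)$ of~\eqref{eq:lcp}. Given an arm $a$, put
\[
\tilde e_x=e_x-\frac{M_{ax}}{M_{aa}}e_a,\qquad N_{xy}=M_{xy}-\frac{M_{ax}M_{ay}}{M_{aa}} .
\]
Then $(M\tilde e_x)_a=0$ and $(M\tilde e_x)_y=N_{xy}$. Arms that are not named have gap $1$ under $\mu$. They keep their means under $\mu'$, where their gaps are $1+O(\epsilon)>0$.

\paragraph{Part (a)}
Take any arms $a\ne x$ and define
\[
\mu:\ u=e_a,\ \Delta_x=\epsilon;\qquad\qquad\mu':\ u'=e_a+\epsilon\tilde e_x .
\]
The two instances differ only in coordinate $x$, by $O(\epsilon)$, and $w_x(\mu')\ge c\epsilon$. By~\eqref{eq:conv}, $\E_\mu T_x\le CR/\epsilon$. Hence
\begin{equation}\label{eq:kl}
\D(\PP_\mu\Vert\PP_{\mu'})\le C\epsilon R .
\end{equation}
Let $\cF=\{T_x\le\sqrt n\,w_x(\mu')/2\}$. Markov's inequality and Lemma~\ref{lem:count} give
\[
\PP_\mu(\cF^c)\le\frac{CR}{\sqrt n\,\epsilon^2},\qquad\PP_{\mu'}(\cF)\le\frac C{\epsilon^2}\Big(\frac R{\sqrt n}\Big)^{1/2}.
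\]
If $R\le c\sqrt n\,\epsilon^4$ with $c$ small, both probabilities are at most $1/10$. Lemma~\ref{lem:com} and~\eqref{eq:kl} then force $R\ge c/\epsilon$. So $R\ge c\min\{\sqrt n\,\epsilon^4,1/\epsilon\}$, and we take $\epsilon=n^{-1/10}$.

For a stepwise covert policy, the second part of Lemma~\ref{lem:count} gives $R\ge c\min\{\sqrt n\,\epsilon^2,1/\epsilon\}$ in the same way. We then take $\epsilon=n^{-1/6}$.

\paragraph{Part (b)}
By~\eqref{eq:subst}, $N_{xy}>0$. Put $s=(1+N_{yy})/N_{xy}$ and define
\[
\mu:\ u=e_a+\epsilon\tilde e_y,\ \Delta_x=\epsilon;\qquad\qquad\mu':\ u'=e_a+s\epsilon\tilde e_x,\ \Delta'_y=\epsilon .
\]
Then $\mu_a=\mu'_a=M_{aa}$ and $\mu_y=\mu_y'=M_{ay}+\epsilon N_{yy}$. Again only coordinate $x$ differs, by $O(\epsilon)$, so~\eqref{eq:kl} holds.

Let $\cF=\{T_y\ge\sqrt n\,w_y(\mu)/2\}$, where $w_y(\mu)\ge c\epsilon$. If $R\le c\sqrt n\,\epsilon^4$, Lemma~\ref{lem:count} gives $\PP_\mu(\cF)\ge9/10$. Under $\mu'$, arm $y$ has gap $\epsilon$, so~\eqref{eq:conv} and Markov's inequality give
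\[
\PP_{\mu'}(\cF)\le CR/(\sqrt n\,\epsilon^2)\le C\epsilon^2 .
\]
Lemma~\ref{lem:com} now forces $\epsilon R\ge c\log(1/\epsilon)$. Therefore
\[
R\ge c\min\{\sqrt n\,\epsilon^4,\ \epsilon^{-1}\log(1/\epsilon)\},
\]
and we take $\epsilon=(L/\sqrt n)^{1/5}$.

\paragraph{Part (c)}
Choose a unit vector $z\in\ker M$, a point $w^0\in\cW^=$ with positive coordinates, and $s>0$ with $w^0\pm sz\ge0$. Let $\mu^\pm=Mw^0\pm\epsilon z$. Since $w^0\pm sz\in\cW$,
\[
v(\mu^+)+v(\mu^-)\ge4\eta+2s\epsilon .
\]
At both instances, \eqref{eq:budget} gives $\ip{Mw^0}{\E T}\le2\eta\sqrt n+C$. Adding the two regrets, we obtain
\[
2R\ge2s\epsilon\sqrt n-\epsilon\,|\E_{\mu^+}T-\E_{\mu^-}T|-C .
\]
By Lemma~\ref{lem:budget}(a) and the Cauchy--Schwarz inequality,
\[
|\E_{\mu^+}T-\E_{\mu^-}T|\le C\sqrt n\,\mathbb V(\PP_{\mu^+}\Vert\PP_{\mu^-})^{1/2}.
\]
By Lemma~\ref{lem:com} and Pinsker's inequality, the total variation distance is at most $C\epsilon n^{1/4}$. Taking $\epsilon=cn^{-1/4}$ with $c$ small gives $2R\ge s\epsilon\sqrt n-C$.\hfill$\square$

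\section{Proof of Theorem~\ref{thm:3}}\label{sec:p3}

The policy first decides which arms to use, and accepts an error probability of nearly $n^{-1/4}$ in this decision. Left alone, such errors would cost a polynomial regret. However, they also leave part of the budget unspent. A rare audit discovers a known fraction of the errors, and on those runs Alice spends the budget saved on all of them.

\subsection{Construction of the Policy}

Put
\[
\ell=\log L,\qquad\theta=\ell^{-1/3},\qquad\rho=\ell^{-2},\qquad\phi=\ell^{-3},\qquad\sigma=L^{0.95}/\sqrt n .
\]
For $\nu\in\R^K$, let $\hat S(\nu)=\{x:u_x(\nu)>\theta\}$, replaced by $\{1\}$ if it is empty.

\paragraph{Targets}
For a nonempty set $S'$, let $w^{S'}(\nu)\in\cW^=$ be the allocation $w(\cdot)$ of the bandit restricted to the arms in $S'$. Define
\[
f_{S'}(\nu)=\max\{w^{S'}(\nu),\phi\one_{S'}\},\qquad f_{S'',S'}(\nu)=\kappa(\nu)\,w^{S''}(\nu)+\phi\one_{S'\cup S''},
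\]
where the scalar $\kappa(\nu)$ is determined by
\begin{equation}\label{eq:topup}
\big\langle Mw^{S''}(\nu),\ \rho f_{S'',S'}(\nu)+(1-\rho)f_{S'}(\nu)\big\rangle=2\eta .
\end{equation}
The Cauchy--Schwarz inequality gives $|\ip{Mw^{S''}}{w^{S'}}|\le2\eta$, so $1-C\phi/\rho\le\kappa\le C\ell^2$. Each target $f$ thus has an arm set $\cA$, equal to $S'$ or $S'\cup S''$. It depends only on the coordinates of $\nu$ in $\cA$. Its coordinates lie in $[\phi,\ell^3]$ on $\cA$ and vanish elsewhere.

\paragraph{Warm-up}
Alice pulls each arm $\lceil L^{0.9}\rceil$ times. Each pull has its own block of $\lceil\sqrt n\rceil$ slots and is placed uniformly at random in it. Let $\tilde\mu$ be the vector of sample means, and put $\tilde w=w(\tilde\mu)$ and $\tilde S=\hat S(\tilde\mu)$.

\paragraph{Selection window}
During the next $m=\lceil L^{1.5}\sqrt n\rceil$ slots, Alice serves the sample requests listed below, one at a time. While she waits for a sample of arm $x$, she plays
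\[
\Big(1-\frac{L^{-0.4}(M\tilde w)_x}{2\eta}\Big)\tilde w+L^{-0.4}e_x .
\]
When no request remains, she plays $\tilde w$. Each of these rates $W$ satisfies $\ip{M\tilde w}W=2\eta$.

\emph{Step 1: test.} Write $|z|_\alpha^2=\sum_x\alpha_xz_x^2$. Call $\alpha\in[1/\ell,\ell]^K$ \emph{valid} if $L\alpha$ has integer coordinates and, for all $\mu'\in\R^K$,
\begin{align}
|\mu'-\tilde\mu|_\alpha^2\le\tfrac12+\tfrac2\ell\ &\Longrightarrow\ |u(\mu')-u(\tilde\mu)|\le\theta,\label{eq:v1}\\
|\mu'-\tilde\mu|_\alpha^2\le1+\tfrac2\ell\ &\Longrightarrow\ \max_{x\in\tilde S}\Delta_x(\mu')\le\theta\ \text{ and }\ \max_{x\in\tilde S}\mu'_x>0 .\label{eq:v2}
\end{align}
Alice picks a valid $\alpha$ that minimizes $\ip\alpha{\Delta(\tilde\mu)}$. She requests $L\alpha_x$ fresh samples of each arm $x$, and computes their means $\hat\mu$. The test \emph{passes} if $|\hat\mu-\tilde\mu|\le L^{-0.3}$. It \emph{fails} otherwise, and also if no valid $\alpha$ exists.

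\emph{Step 2: audit.} Alice tosses a coin that shows heads with probability $\rho$. If it shows heads or the test has failed, she requests $\lceil\ell L\rceil$ fresh samples of every arm. Their means $\check\mu$ give $\check S=\hat S(\check\mu)$. She selects the target
\[
f=\begin{cases}
f_{\check S}&\text{if the test fails},\\
f_{\check S,\tilde S}&\text{if it passes, the coin shows heads, and }\check S\ne\tilde S,\\
f_{\tilde S}&\text{otherwise}.
\end{cases}
\]

\emph{Step 3: first batch.} Let $k_j=2^j\lceil L^{1.05}\rceil$. Batch $j$ consists of $k_j$ fresh samples of each arm in the arm set $\cA$ of $f$. Alice requests batch $1$.

\paragraph{Tracking}
The remaining time is divided into phases $j\ge1$ of lengths $n_j=\lceil2^jL^{1.1}\sqrt n\rceil$, the last one being cut off at time $n$. Let $\nu'$ and $\nu''$ be the means of the two halves of batch $j$. Let $V_j$ be the jackknife estimate
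\[
2f\big(\tfrac12(\nu'+\nu'')\big)-\tfrac12f(\nu')-\tfrac12f(\nu''),
\]
with its coordinates in $\cA$ clipped to $[\phi,\ell^3]$. In phase $j$, Alice plays $(1-\sigma)V_j$ and collects batch $j+1$.

The window has $O(L^{1.05})$ requests, and each slot serves a pending request with probability at least $L^{-0.4}/\sqrt n$. In a complete phase $j$, each arm of $\cA$ has at least $2^{j-1}L^{1.1}\phi\ge2k_{j+1}$ expected pulls. By Chernoff's bound, the shortage probability is at most $e^{-cL^{1.05}}\le n^{-3}$.

\subsection{Analysis of the Policy}

Fix $\mu\in\cE$, and write $w,\Delta,S,I$ for the corresponding quantities. For large $n$, every positive coordinate of $u(\mu)$ and of $\Delta$ exceeds $2\theta$. In particular, $|u(\nu)-u(\mu)|\le\theta$ implies $\hat S(\nu)=S$.

Call a set $S'$ \emph{harmless} if $S'\cap I=\emptyset$ and $\max_{x\in S'}\mu_x>0$. The set $S$ is harmless, because $\ip\mu w>0$. Put $\delta=e^{-L/(3\ell)}$. Then $\delta=n^{-o(1)}$, while $\delta L^Ce^{C\ell^6}\to0$ for every fixed $C$.

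\paragraph{Selection errors}
Given $\tilde\mu$, the variable $L|\hat\mu-\mu|_\alpha^2$ is chi-square with $K$ degrees of freedom. If the test passes, then $|\hat\mu-\tilde\mu|_\alpha\le\sqrt\ell\,L^{-0.3}=o(1/\ell)$. Hence, for $r\in\{1/2,1\}$,
\[
\PP\big(\text{pass},\ |\mu-\tilde\mu|_\alpha^2>r+2/\ell\big)\le CL^{K/2}e^{-L(r+1/\ell)/2}\le n^{-r/2}\delta .
\]
Applying~\eqref{eq:v1} and~\eqref{eq:v2} with $\mu'=\mu$, we obtain
\begin{equation}\label{eq:err}
\PP(\text{pass},\ \tilde S\ne S)\le n^{-1/4}\delta,\qquad\PP(\text{pass},\ \tilde S\text{ not harmless})\le n^{-1/2}\delta .
\end{equation}
Also, $\PP(\check S\ne S)\le Ce^{-c\theta^2\ell L}\le n^{-3}$.

Outside an event of probability at most $2n^{-1/2}\delta$, the target therefore equals the following \emph{nominal} target. If the test passes with a harmless $\tilde S=S'\ne S$, it is $f_{S,S'}$ on heads and $f_{S'}$ on tails. In every other case it is $f_S$.

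\paragraph{Cost of the selection}
Let $\cG=\{|\tilde\mu-\mu|\le L^{-0.4}\}$, so that $\PP(\cG^c)\le Ce^{-cL^{0.1}}$. On $\cG$ we have $\tilde S=S$, and $\tilde w$ vanishes on $I$. Fix $\epsilon>0$ and a minimizer $\alpha^*$ in the definition of $c^*(\mu)$. Set
\[
\alpha^0_x=\lceil(1+\epsilon)\alpha^*_xL\rceil/L\quad(x\in I),\qquad\alpha_x^0=\lfloor\ell L\rfloor/L\quad(x\notin I).
\]
We check that $\alpha^0$ is valid on $\cG$ for large $n$. Suppose that $|\mu'-\tilde\mu|^2_{\alpha^0}\le r+2/\ell$. Let $\mu''$ equal $\mu'$ on $I$ and $\mu$ elsewhere. Then
\[
|\mu''-\mu'|\le C\ell^{-1/2}=o(\theta),\qquad\sum_{x\in I}\alpha_x^*(\mu''_x-\mu_x)^2<r .
\]
If $r=1/2$, then~\eqref{eq:c1} gives $|\mu_x''-\mu_x|<\Delta_x$ on $I$, so $u(\mu'')=u(\mu)$ by Lemma~\ref{lem:geo}(b). If $r=1$, then~\eqref{eq:c2} shows that $\mu''$ is not evicting, so $\Delta(\mu'')$ vanishes on $S$. In addition, $\mu''=\mu$ on $S$. Lipschitz continuity now gives~\eqref{eq:v1} and~\eqref{eq:v2}.

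It follows that the test fails with probability at most $Ce^{-cL^{0.1}}$. On $\cG$ we have $\ell\,|\Delta(\tilde\mu)-\Delta|=o(1)$, so the chosen $\alpha$ satisfies
\[
\ip\alpha\Delta\le\ip{\alpha^0}\Delta+o(1)\le(1+\epsilon)c^*(\mu)+o(1).
\]
On $\cG$, every pull of an arm of $I$ in the window serves a request. The audit contributes $O(\ell L(\rho+\PP(\text{fail})))=o(L)$ to $\ip\Delta{\E T}$. Step 3 contributes $o(1)$, since the arm sets of nominal targets avoid $I$. The event $\cG^c$ contributes $O(L^{1.5}\PP(\cG^c))=o(1)$. Thus the whole window contributes at most
\begin{equation}\label{eq:window}
(1+\epsilon)c^*(\mu)L+o(L).
\end{equation}

\paragraph{Tracking errors}
The tables of the batches are independent of the target. By Lemma~\ref{lem:geo}(a) for the restricted bandits, every nominal target satisfies $|f(\nu)-f(\mu)|\le C\ell^2|\nu-\mu|$ for all $\nu$. Clipping does not increase the distance to $f(\mu)$. So for each fixed nominal target,
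\begin{equation}\label{eq:lipf}
\E|V_j-f(\mu)|^2\le C\ell^4/k_j .
\end{equation}

The target $f_S$ is bounded by a constant, and $f_S(\mu)=w$. On a fixed neighborhood of $\mu$ it is the normalization of $M_{SS}^{-1}\nu_S$, which is smooth and does not depend on $n$. Except with probability $Ce^{-ck_j}$, both $\nu'$ and $\nu''$ lie in a smaller neighborhood where no clipping occurs. Expand $f_S$ to second order at $\mu$. The linear terms have mean zero. The means of the quadratic terms cancel, because the covariance of $\nu'$ and of $\nu''$ is twice that of their average. Hence, for the target $f_S$,
\begin{equation}\label{eq:jack}
|\E V_j-w|\le Ck_j^{-3/2}.
\end{equation}

Averaging over the target, and using~\eqref{eq:err}, \eqref{eq:lipf} and~\eqref{eq:jack}, we obtain
\begin{align}
|\E V_j-w|&\le C\big(k_j^{-3/2}+\ell^3n^{-1/4}\delta\big),\label{eq:t1}\\
\E|V_j-w|^2&\le C\big(\ell^4k_j^{-1}+\ell^6n^{-1/4}\delta\big),\label{eq:t2}\\
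\ip\Delta{\E V_j}&\le C\ell^3n^{-1/2}\delta,\label{eq:t3}\\
|\ip{Mw}{\E V_j-w}|&\le C\big(k_j^{-3/2}+\ell^2n^{-1/4}\delta\,k_j^{-1/2}+\ell^3n^{-1/2}\delta\big).\label{eq:t4}
\end{align}
The audit is needed for~\eqref{eq:t4}. For a harmless $S'\ne S$, equation~\eqref{eq:topup} at $\nu=\mu$ says that
\[
\ip{Mw}{\rho f_{S,S'}(\mu)+(1-\rho)f_{S'}(\mu)-w}=0 .
\]
The coin is independent of the test, so these runs contribute to~\eqref{eq:t4} only through the estimation error~\eqref{eq:lipf}.

The phases that occur have $2^j\le\sqrt n$. Therefore
\begin{equation}\label{eq:sums}
\sum_j\frac{n_j}{\sqrt n}k_j^{-3/2}\le C,\qquad\sum_j\frac{n_j}{\sqrt n}k_j^{-1}\le CL^{2},\qquad\sum_j\frac{n_j}{\sqrt n}k_j^{-1/2}\le CLn^{1/4}.
\end{equation}

\paragraph{Relative entropy}
The outputs of the warm-up blocks are independent of each other and of all later outputs, so their relative entropies add. A block of length $s=\lceil\sqrt n\rceil$ for arm $x$ has density $1+s^{-1}\sum_th_x(Z_t)$ with respect to $q_0^{\otimes s}$. Its chi-square divergence from that law is $M_{xx}/s$. By~\eqref{eq:taylor} in Appendix~\ref{app:budget}, changing the reference law to $q[w/\sqrt n]^{\otimes s}$ changes the relative entropy by $O(n^{-1/2})$. So the warm-up contributes $O(L^{0.9})$ to $D_w$. Its contributions to $B_w$ and $\ip\Delta{\E T}$ are also $O(L^{0.9})$.

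We apply Lemma~\ref{lem:second} to the window and the tracking phases together, with
\[
\psi=|\tilde w-w|+CL^{-0.4},\qquad\Gamma=C\ell^6 .
\]
Lemma~\ref{lem:geo}(a) gives $\E\psi^2\le CL^{-0.8}$. By~\eqref{eq:t1}, \eqref{eq:t2} and~\eqref{eq:sums}, we have $\beta\le C/\sqrt n$ and $\gamma\le C\ell^6n^{-1/4}\delta$. These slots therefore contribute $O(L^{0.7})$ to $D_w$. In total,
\[
D_w=O(L^{0.9}).
\]

\paragraph{Covertness and regret}
By Lemma~\ref{lem:geo}(c), the window contributes $O(L^{1.5}\E\psi^2)=O(L^{0.7})$ to $B_w$. By~\eqref{eq:t4} and~\eqref{eq:sums}, the tracking phases contribute $2\eta\sigma\sqrt n+O(1)$. Thus
\[
B_w=2\eta L^{0.95}+O(L^{0.9}).
\]
Also $\E|T|=O(\sqrt n)$ by~\eqref{eq:t1}. So~\eqref{eq:budget} shows that the policy is covert at $\mu$ for large $n$.

By~\eqref{eq:t3}, the tracking phases contribute $o(1)$ to $\ip\Delta{\E T}$. Then~\eqref{eq:regret} and~\eqref{eq:window} give $R_n\le(1+\epsilon)c^*(\mu)L+o(L)$. The policy depends on neither $\mu$ nor $\epsilon$, so the theorem follows.\hfill$\square$

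\section{Proof of Theorem~\ref{thm:4}}\label{sec:p4}

We may assume that the lower limit is finite, and pass to a subsequence that attains it. By~\eqref{eq:conv}, along a further subsequence $\E_\mu T_x/L$ converges to a finite $\alpha_x$ for each $x\in I(\mu)$. The lower limit is at least $\sum_{x\in I(\mu)}\alpha_x\Delta_x$, so it suffices to verify~\eqref{eq:c1} and~\eqref{eq:c2}. The alternatives below agree with $\mu$ on $S(\mu)$, and hence belong to $\cE$.

Let $x\in I(\mu)$, $\epsilon>0$ and $\mu'=\mu+(\Delta_x+\epsilon)e_x$. If $u_x(\mu')$ were zero, Lemma~\ref{lem:geo}(b) applied at $\mu'$ would give $u(\mu)=u(\mu')$. This would imply $\Delta_x(\mu')=-\epsilon$, which is impossible. So $w_x(\mu')>0$.

Let $\cF=\{T_x\le\sqrt n\,w_x(\mu')/2\}$. Consistency and Lemma~\ref{lem:count} give $\PP_\mu(\cF)\to1$ and $\PP_{\mu'}(\cF)\le n^{-1/4+o(1)}$. By Lemma~\ref{lem:com},
\[
\tfrac12\alpha_x(\Delta_x+\epsilon)^2\ge\tfrac14 .
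\]
Letting $\epsilon\to0$ proves~\eqref{eq:c1}. For stepwise covert policies, $\PP_{\mu'}(\cF)\le n^{-1/2+o(1)}$. This gives $\alpha_x\Delta_x^2\ge1$, which is the second assertion of the theorem.

Now let $\mu'\in\cE_{\rm ev}(\mu)$ and $y\in S(\mu)\cap I(\mu')$, and let $\cF=\{T_y\ge\sqrt n\,w_y(\mu)/2\}$. Lemma~\ref{lem:count} gives $\PP_\mu(\cF)\to1$. By~\eqref{eq:conv} at $\mu'$, $\E_{\mu'}T_y\le n^{o(1)}$, so $\PP_{\mu'}(\cF)\le n^{-1/2+o(1)}$. Lemma~\ref{lem:com} gives~\eqref{eq:c2}.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{AB09} J.-Y. Audibert and S. Bubeck, ``Minimax policies for adversarial and stochastic bandits,'' in \emph{Proc. COLT}, 2009.
\bibitem{LS20} T. Lattimore and C. Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge Univ. Press, 2020.
\bibitem{LR85} T. L. Lai and H. Robbins, ``Asymptotically efficient adaptive allocation rules,'' \emph{Adv. Appl. Math.}, vol.~6, 1985.
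\bibitem{GL97} T. L. Graves and T. L. Lai, ``Asymptotically efficient adaptive choice of control laws in controlled Markov chains,'' \emph{SIAM J. Control Optim.}, vol.~35, 1997.
\bibitem{LS17} T. Lattimore and C. Szepesv\'ari, ``The end of optimism? An asymptotic analysis of finite-armed linear bandits,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{BGT13} B. A. Bash, D. Goeckel, and D. Towsley, ``Limits of reliable communication with low probability of detection on AWGN channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, 2013.
\bibitem{Bloch16} M. R. Bloch, ``Covert communication over noisy channels: A resolvability perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{WWZ16} L. Wang, G. W. Wornell, and L. Zheng, ``Fundamental limits of communication with low probability of detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{TB20} M. Tahmasbi and M. R. Bloch, ``Active covert sensing,'' in \emph{Proc. IEEE ISIT}, 2020.
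\bibitem{CB23} M.-C. Chang and M. R. Bloch, ``Covert online decision making: From sequential hypothesis testing to stochastic bandits,'' arXiv:2311.12176.
\bibitem{LB26} Y.-F. Lo and M. R. Bloch, ``Covert Bayesian quickest change detection,'' arXiv:2605.16140.
\bibitem{V25} I. A. Vurankaya, M. O. Karabag, W. A. Suttle, J. Milzman, D. Fridovich-Keil, and U. Topcu, ``Deceptive exploration in multi-armed bandits,'' arXiv:2510.08794.
\bibitem{SCG} E. D. Santi, G. Chen, and D. G\"und\"uz, ``A square-root law for covert control of Markov decision processes,'' arXiv:2612.48345.
\bibitem{AD14} S. Agrawal and N. R. Devanur, ``Bandits with concave rewards and convex knapsacks,'' in \emph{Proc. ACM EC}, 2014.
\bibitem{BP17} Q. Berthet and V. Perchet, ``Fast rates for bandit optimization with upper-confidence Frank--Wolfe,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{McLeish} D. McLeish, ``A general method for debiasing a Monte Carlo estimator,'' \emph{Monte Carlo Methods Appl.}, vol.~17, 2011.
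\bibitem{RG15} C.-H. Rhee and P. W. Glynn, ``Unbiased estimation with square root convergence for SDE models,'' \emph{Oper. Res.}, vol.~63, 2015.
\bibitem{JT15} P. E. Jacob and A. H. Thiery, ``On nonnegative unbiased estimators,'' \emph{Ann. Statist.}, vol.~43, 2015.
\bibitem{IS03} Y. I. Ingster and I. A. Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{Q56} M. H. Quenouille, ``Notes on bias in estimation,'' \emph{Biometrika}, vol.~43, 1956.
\bibitem{BG17} M. R. Bloch and S. Guha, ``Optimal covert communications using pulse-position modulation,'' in \emph{Proc. IEEE ISIT}, 2017.
\bibitem{Karlin} S. Karlin, \emph{Total Positivity}, vol.~I. Stanford Univ. Press, 1968.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:geo}}

(a) The vector $u(\mu)$ is the projection of $M^{-1}\mu$ onto the nonnegative orthant in the norm defined by $M$. So $u$ and $\Delta=Mu-\mu$ are Lipschitz. In any norm,
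\[
\Big\|\frac{u'}{\|u'\|}-\frac u{\|u\|}\Big\|\le\frac{2\|u'-u\|}{\|u\|}.
\]
This gives the bound on $w$ when $u(\mu')\ne0$. If $u(\mu')=0$, then $|u(\mu)|\le C|\mu'-\mu|$, and the bound holds because $\cW$ is bounded.

(b) The pair $(u(\mu),\Delta(\mu)+\mu-\mu')$ satisfies~\eqref{eq:lcp} for $\mu'$.

(c) We have $\ip{M\hat w}{g-w}=2\eta-\hat w^\top Mw=\frac12(w-\hat w)^\top M(w-\hat w)$. Adding $\ip{M(w-\hat w)}{g-w}$ to both sides gives the claim.

\section{Proof of Lemma~\ref{lem:budget}}\label{app:budget}

(a) By (A2), the convex hull of the $h_x$ is a compact subset of $L^1(q_0)$ that does not contain $0$. Separation gives a bounded function $f$ with $\int fh_x\,dq_0\ge1$ for every $x$. After subtracting a constant, $\int f\,dq_0=0$ and $\int f\,dq_x\ge1$.

Let $U=n^{-1/2}\sum_tf(Z_t)$. Under $q_0^{\otimes n}$, Hoeffding's inequality gives $\E e^{cU^2}\le2$. Under a covert policy, the Donsker--Varadhan inequality then gives $c\,\E U^2\le\eta+\log2$. Since $\E[U|X^n]\ge n^{-1/2}\sum_xT_x$, Jensen's inequality proves the claim.

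(b) Let $g=\log(1+\ip wh/\sqrt n)$. Because $h_x\ge-1$, the argument of the logarithm is at least $1/2$. For $s\ge-1/2$ we have $|\log(1+s)-s|\le Cs^2$ and $|\log(1+s)-s+s^2/2|\le C|s|^3$. By (A1),
\begin{equation}\label{eq:taylor}
\int g\,dq_0=-\frac\eta n+O(n^{-3/2}),\qquad\int h_xg\,dq_0=\frac{(Mw)_x}{\sqrt n}+O(n^{-1}).
\end{equation}
In both versions of the statement, the divergence from the idle law minus the divergence from the law at rate $w$ equals
\[
\sum_t\E g(Z_t)=n\int g\,dq_0+\sum_x\E T_x\int h_xg\,dq_0=\eta-\frac{B_w}{\sqrt n}+O(n^{-1/2}).
\]
Rearranging gives~\eqref{eq:budget}.

(c) For $s\ge-1/2$, $(1+s)\log(1+s)=s+s^2/2+O(|s|^3)$. So $n\D(q[W/\sqrt n]\Vert q_0)=\frac12W^\top MW+O(n^{-1/2})$, uniformly in $W\in\cW$. This is at most $\eta$ on $(1-C_0/\sqrt n)\cW$ if $C_0$ is large.

\section{Proof of Lemma~\ref{lem:count}}

Since the $h_y$ are linearly independent, there is a bounded $f$ with $\int f\,dq_0=0$ and $\int f\,dq_y=\one\{y=x\}$. Put $\tau^2=\int f^2dq_0$ and $U=n^{-1/2}\sum_tf(Z_t)-w_x$. Given $X^n$, the $Z_t$ are independent. Expanding their characteristic functions gives, uniformly in $s\in[0,1]$,
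\[
\E[e^{isU}\mid X^n]=\exp\big(is\xi_x-s^2\tau^2/2+O(|T|/n+n^{-1/2})\big).
\]
Since $|T|\le n$ and $\E|T|\le C\sqrt n$, it follows that
\[
\E\cos(sU)=e^{-s^2\tau^2/2}\,\E\cos(s\xi_x)+O(n^{-1/2}).
\]
The same formula holds for the policy that always plays $w$. For that policy, $\E\xi_x^2=O(n^{-1/2})$, so $\E\cos(s\xi_x)=1-O(n^{-1/2})$. We subtract the two formulas and use Pinsker's inequality and~\eqref{eq:conv}:
\[
\E[1-\cos(s\xi_x)]\le C\,\mathbb V\big(P_{Z^n}\Vert q[w/\sqrt n]^{\otimes n}\big)+Cn^{-1/2}\le C(\bar R/\sqrt n)^{1/2}.
\]
The first claim follows from $\int_0^1(1-\cos sz)\,ds\ge c\min\{z^2,1\}$.

For a stepwise covert policy, the second version of~\eqref{eq:budget} and~\eqref{eq:regret} give
\[
\sum_t\E\,\D\big(q[p_t]\Vert q[w/\sqrt n]\big)\le C\bar R/\sqrt n .
\]
By Pinsker's inequality and linear independence, each divergence is at least $c|p_t-w/\sqrt n|^2$. The Cauchy--Schwarz inequality then gives $\E|n^{-1/2}\sum_tp_t-w|^2\le C\bar R/\sqrt n$. Finally, $T-\sum_tp_t$ is a sum of martingale differences, so $\E|T-\sum_tp_t|^2\le\sum_x\E T_x\le C\sqrt n$. Hence $\E|\xi|^2\le C\bar R/\sqrt n$.

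\section{Proof of Lemma~\ref{lem:second}}

Let $q_*=q[w/\sqrt n]$, let $Q=q_*^{\otimes n'}$, and let $\tilde P$ be the output law of the scheme. Define
\[
\tilde M_{xy}=\int\frac{h_xh_y}{1+\ip wh/\sqrt n}\,dq_0 ,
\]
so that $0\preceq\tilde M\preceq2M$. For any two rates $W$ and $W'$,
\begin{equation}\label{eq:ip}
\int\frac{dq[W/\sqrt n]}{dq_*}\,\frac{dq[W'/\sqrt n]}{dq_*}\,dq_*=1+\frac1n(W-w)^\top\tilde M(W'-w).
\end{equation}

Given $\omega$, the first $m$ outputs are independent of the others, and the others are independent of each other. Let $F_\omega$ be the conditional density of the first $m$ outputs with respect to $q_*^{\otimes m}$. For $t\le m$, the law of $Z_t$ given $\omega$ and $Z^{t-1}$ is $q[W/\sqrt n]$ for some $W$ with $|W-w|\le\psi$. Conditioning successively and using~\eqref{eq:ip}, we get
\[
\int(F_\omega-1)^2\,dq_*^{\otimes m}\le(1+C\psi^2/n)^m-1\le C\psi^2m/n .
\]

Let $\omega'$ be an independent copy of $\omega$, with associated quantities $\psi'$ and $W'_t$. Put
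\[
G=\frac1n\sum_{t>m}(W_t-w)^\top\tilde M(W_t'-w).
\]
The factors~\eqref{eq:ip} are nonnegative, so their product over $t>m$ is at most $e^G$. By the Cauchy--Schwarz inequality, $\int F_\omega F_{\omega'}\,dq_*^{\otimes m}\le1+C\psi\psi'm/n$. Therefore
\[
1+\chi_2(\tilde P\Vert Q)\le\E\big[(1+C\psi\psi'm/n)\,e^G\big].
\]
Independence and the Cauchy--Schwarz inequality give $\E G\le C\beta$, $\E G^2\le C\gamma^2$ and $|G|\le C\Gamma$. Hence
\[
\E e^G\le1+C\beta+Ce^{C\Gamma}\gamma^2,\qquad\E[\psi\psi'e^G]\le\E\psi^2+Ce^{C\Gamma}\gamma .
\]
So $\chi_2(\tilde P\Vert Q)$ obeys the bound stated in the lemma.

It remains to pass from the scheme to the policy. Let $\varepsilon\le n^{-3}$ be the shortage probability. Write $P=(1-\varepsilon)P_1+\varepsilon P_2$, where $P_1$ and $P_2$ are the conditional output laws without and with a shortage. Since $(1-\varepsilon)P_1\le\tilde P$,
\[
\D(P_1\Vert Q)\le\log\int\Big(\frac{dP_1}{dQ}\Big)^2dQ\le\chi_2(\tilde P\Vert Q)+C\varepsilon .
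\]
A shortage is determined by $\omega$ and the actions, so $P_2$ is a mixture of product laws $\bigotimes_tq_{x_t}$. Each factor has bounded relative entropy from $q_*$, so $\D(P_2\Vert Q)\le Cn$. Convexity of relative entropy gives the first assertion. The second holds because pull counts never exceed $n$.

\end{document}
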